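# A LE CAM EQUATION FOR CONDITIONAL TAIL ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Estimators of conditional extreme quantiles are usually analyzed one at a time, each in its own model. This paper determines the best achievable accuracy for a large family of models at once, with a possibly infinite-dimensional covariate. The conditional quantile of order $\alpha$ is assumed to follow a power law up to a relative error $O(\alpha^r)$, uniformly in the covariate. Let $q=2+1/r$. Suppose that the covariate distribution is known, the log-scale is bounded, and the tail index ranges over any star-shaped class bounded away from $0$ and $\infty$. We prove that the minimax $L^q$ risk for the tail index is, up to constants, the solution of $n\varepsilon^q=\log N(\varepsilon)$, where $N$ is the local packing number of the class in $L^q$. The same equation, in a logarithmically twisted distance, governs joint estimation of scale and tail index. The risk for an extreme quantile follows up to a logarithmic change of the sample size. Finally, we show that the best of several arbitrary Weissman-type estimators can always be matched, up to a constant factor and a vanishing remainder in the twisted $L^p$ distance, if and only if $p\ge 1+1/r$.

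**Key-Words:**

- *heavy-tailed distribution; functional covariate; extreme quantile; minimax risk; metric entropy; oracle inequality.*

**AMS Subject Classification:**

- 62C20, 62G05, 62G08, 62G32.

## 1. INTRODUCTION

A flood defense or a capital reserve is designed for an event rarer than any on record. The size of that event typically depends on side information, which may be a few numbers or an entire curve. One must then estimate a conditional quantile beyond the range of the data, which requires both extrapolating in the response and pooling across covariate values.

For a heavy-tailed response, extrapolation is carried out by fitting a power law, following Weissman [22]. Without a covariate, the attainable accuracy is well understood. If the quantile of order $\alpha$ deviates from a power law by a relative error $O(\alpha^r)$, the best rate for the tail index is $n^{-r/(1+2r)}$. See Hall and Welsh [14] and Drees [8], and Carpentier and Kim [4] for adaptation to $r$.

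With a covariate, the theory has developed model by model. Linear quantile models were studied by Chernozhukov [6], parametric tail index models by Wang and Tsai [21], and sparse ones by Sasaki *et al.* [20]. Kernel estimators were considered by Daouia *et al.* [7] and, for functional covariates, by Gardes and Girard [11]. Engelke *et al.* [9] review more recent methods. Our starting point is the work of Gardes and Stupfler [12], who allow the covariate to lie in any Polish space. They obtain the pointwise limit law of an integrated Weissman estimator under a bound on the oscillation of the log-quantile function. They also tune it by comparing pooled exceedance frequencies with their nominal values, a rule which they assess by simulation. Two questions remain: how accurate can any estimator be in a given model, and can the data tell which of several extrapolations is best?

In ordinary regression the first question has a general answer, which goes back to Le Cam [16], Birgé [3] and Yang and Barron [23]. The minimax risk solves $n\varepsilon^2=\log N(\varepsilon)$, where $N$ is a local packing number in $L^2$. Prasadan and Neykov [19] prove this for bounded star-shaped classes. These theorems do not cover tails. A tail model leaves the bulk of the distribution free, so its Hellinger entropy is infinite. Moreover, two classes of tail indices which are isometric in $L^2$ can have risks of different polynomial orders (see Section 5). We know of no earlier general characterization in the extreme-value setting.

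We show here that the role of $L^2$ is taken over by $L^q$, with $q=2+1/r$. Under a uniform second-order bound, and for a known covariate distribution, the equation $n\varepsilon^q=\log N(\varepsilon)$ gives the minimax risk over every bounded star-shaped class, for every $n$, up to constants. This holds for the tail index and, in a suitable distance, for the whole power law. For a quantile of given order, our upper and lower bounds differ by a logarithmic factor in the sample size. The second question also has a sharp answer: selection among arbitrary power laws, in the $L^p$ version of that distance, is possible exactly when $p\ge1+1/r$. For a quadratic loss this means $r\ge1$.

The main new tool is a test between two candidate tails. As in [12], it pools exceedance indicators. However, each observation receives its own threshold, which is higher when the two candidates are closer at that covariate value. The remaining tools are borrowed. Tests are turned into estimators as in Baraud *et al.* [1], star-shapedness is exploited as in [19], and the least favorable distributions are covariate-dependent versions of the far-tail perturbations of [14].

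Section 2 introduces the model and the estimators, and Section 3 states the minimax results. Selection is treated in Section 4 and examples in Section 5. Section 6 contains the proofs, and the Appendix the supporting lemmas.

## 2. CONDITIONAL POWER LAWS: DEFINITION AND ESTIMATION

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathcal E\times(0,\infty)$, where $\mathcal E$ is a Polish space. The distribution of $X$ is $P_X$, and $\|\cdot\|_p$ is the norm of $L^p(P_X)$. Write $S(y|x)=\mathbb P(Y>y|X=x)$ and $Q(\alpha|x)=\inf\{y>0: S(y|x)\le\alpha\}$.

Fix $B,r>0$, $\alpha_0\in(0,1/e]$ and $0<\gamma_-<\gamma_+$, and put
$$q:=2+1/r.$$
A *tail index function* is a measurable map $\mathcal E\to[\gamma_-,\gamma_+]$. A *power law* is a pair $f=(a_f,\gamma_f)$ made of a measurable real function, the log-scale, and a tail index function. We write
$$f(t|x):=a_f(x)+\gamma_f(x)t,\qquad Q_f(\alpha|x):=e^{a_f(x)}\alpha^{-\gamma_f(x)},$$
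so that $\log Q_f(e^{-t}|x)=f(t|x)$. Our standing assumption is the following.

$(H_T)$ There is a power law $f^*=(a,\gamma)$ such that, for all $x\in\mathcal E$ and $\alpha\in(0,\alpha_0]$,
$$\left|\log\frac{Q(\alpha|x)}{Q_{f^*}(\alpha|x)}\right|\le B\alpha^r .$$

This holds under condition $(H_{SO})$ of [12] if $\gamma$ takes values in $[\gamma_-,\gamma_+]$ and $|\Delta(v|x)|\le Brv^{-r}$ for all $x$. Thus $-r$ corresponds to the usual second-order parameter. Within this bound, the remainder may depend on $x$ in an arbitrary measurable way.

Some results also assume $|a|\le L$ for a fixed $L>0$. Unless otherwise stated, $c$ and $C$ denote positive constants which depend only on $B,r,\alpha_0,\gamma_\pm$ and, where these appear, on $L$ and $p$. They may change from line to line. Estimators may depend on the same quantities.

### 2.1. A distance between power laws

For an affine function $\ell$ of $t$, define
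$$\tau(\ell):=\inf\{t\ge0:|\ell(t)|\ge e^{-rt}\},\qquad D(\ell):=e^{-r\tau(\ell)}\in[0,1].\tag{2.1}$$
The *discrepancy* at $x$ between two power laws $f$ and $g$ is $D(f(\cdot|x)-g(\cdot|x))$. It equals $\alpha^r$ for the largest $\alpha$ at which $\log Q_f(\alpha|x)$ and $\log Q_g(\alpha|x)$ differ by at least $\alpha^r$. For $p\ge1$, we denote its $L^p(P_X)$ norm by $d_p(f-g)$. This definition makes sense for any measurable field of affine functions.

By Lemma A.1, there is a constant $A\ge2$, depending only on $r$, such that
$$d_p(f+g)\le A\max\{d_p(f),d_p(g)\}.\tag{2.2}$$
The same lemma shows that $d_p$ controls the tail index and all extreme quantiles. If $|a_f|,|a|\le L$ and $\beta\le\alpha_0$, then
$$\|\gamma_f-\gamma\|_p\le Cd_p(f-f^*),\qquad \left\|\log\frac{Q_f(\beta|\cdot)}{Q(\beta|\cdot)}\right\|_p\le C\left[d_p(f-f^*)\log\frac1\beta+\beta^r\right].\tag{2.3}$$
The distance $d_p$ is not a norm. It couples intercept and slope through a logarithm, in the manner of the twisted sums of Kalton and Peck [15].

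The *discrepancy* at $x$ between two tail index functions $f$ and $g$ is defined simply as $|f(x)-g(x)|/\gamma_+$.

### 2.2. Pairwise scores and the estimator

Let $f$ and $g$ be two candidates, $D=D_{f,g}(x)$ their discrepancy at $x$, and $\tau=r^{-1}\log(1/D)$. We define a score $\varphi_{f,g}(x,y)$, whose positive values favor $g$. It is $0$ when $D=0$. Below, $K$ is a large constant, fixed in the proof of Proposition 6.1.

*Power laws.* Let $s$ be the point of $\{\tau+K,\tau+K+1\}$ at which $|g(\cdot|x)-f(\cdot|x)|$ is larger, the first one in case of a tie. Let $\sigma$ be the sign of $g(s|x)-f(s|x)$ and $\alpha=e^{-s}$. Set
$$\varphi_{f,g}(x,y):=\sigma D\left(\mathbb I\left\{y>\sqrt{Q_f(\alpha|x)Q_g(\alpha|x)}\right\}-\alpha\right).\tag{2.4}$$

*Tail index functions.* Let $s=\tau+K$, $\theta=(f(x)+g(x))/2$, and let $\sigma$ be the sign of $g(x)-f(x)$. Set
$$\varphi_{f,g}(x,y):=\sigma D\left(\mathbb I\{\log y>\theta(s+1)\}-e^{-1}\mathbb I\{\log y>\theta s\}\right).\tag{2.5}$$

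In both cases $\varphi_{g,f}=-\varphi_{f,g}$ and $|\varphi_{f,g}|\le D\le1$. Given a finite set $\mathcal S$ of candidates and a weight function $w$, our estimator is
$$\widehat f\in\operatorname*{argmin}_{f\in\mathcal S}\ \max_{g\in\mathcal S}\ \sum_{i=1}^n w(D_{f,g}(X_i))\,\varphi_{f,g}(X_i,Y_i).\tag{2.6}$$
We take $w\equiv1$ except in Section 4.

## 3. MAIN RESULTS

A class $\mathcal G$ is *star-shaped* if it has an element $\bar f$ such that $\bar f+\lambda(f-\bar f)\in\mathcal G$ for all $f\in\mathcal G$ and $\lambda\in[0,1]$. Every nonempty convex class is star-shaped. Let $d=\|\cdot\|_q$ if $\mathcal G$ consists of real functions, and $d=d_q$ if it consists of power laws.

The *local packing number* $N(\varepsilon,\mathcal G)$ is the supremum of the integers $N$ for which there are $f_0,f_1,\dots,f_N\in\mathcal G$ with
$$d(f_i-f_0)\le\varepsilon\quad(1\le i\le N),\qquad d(2(f_i-f_j))>\varepsilon\quad(1\le i<j\le N).\tag{3.1}$$
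For a norm, this is the largest number of $\varepsilon/2$-separated points in a ball of radius $\varepsilon$. For real $n\ge1$, the *critical radius* is
$$\varepsilon_n(\mathcal G):=\sup\{\varepsilon>0:\ \log N(\varepsilon,\mathcal G)\ge n\varepsilon^q\},\qquad \sup\emptyset:=0.$$

In this section $P_X$ is arbitrary but fixed and known. Infima are over all estimators. Suprema are over all distributions of $(X,Y)$ with marginal $P_X$ which satisfy $(H_T)$ and the constraints displayed. We begin with the tail index, the log-scale being an unknown bounded function with no regularity.

**Theorem 3.1.** *For every star-shaped class $\Gamma$ of tail index functions and every $n\ge1$,*
$$c\,\varepsilon_n(\Gamma)\le\inf_{\widehat\gamma}\ \sup_{\gamma\in\Gamma,\ |a|\le L}\mathbb E\|\widehat\gamma-\gamma\|_q\le C\,\varepsilon_n(\Gamma).$$

The constants do not depend on $\mathcal E$, $P_X$, $\Gamma$ or $n$, so the class may change with the sample size. For an interval of constant functions, $\varepsilon_n(\Gamma)$ is of order $n^{-1/q}=n^{-r/(1+2r)}$, the rate of [14]. Letting $r\to\infty$ formally returns the equation of ordinary regression.

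The next result concerns the whole power law. It allows the class to link the scale and the tail index in any way.

**Theorem 3.2.** *For every star-shaped class $\mathcal F$ of power laws with $|a_f|\le L$ and every $n\ge1$,*
$$c\,\varepsilon_n(\mathcal F)\le\inf_{\widehat f}\ \sup_{f^*\in\mathcal F}\mathbb E\,d_q(\widehat f-f^*)\le C\,\varepsilon_n(\mathcal F).$$

Both upper bounds are attained by (2.6) over a finite net of the class. They also withstand misspecification. By (6.4) below, if the target lies outside the class, a multiple of its distance to the class is added to the bound. The net may be very large, and we make no claim of computational efficiency for these estimators.

We now turn to a quantile of given order $\beta$, which may be arbitrarily small.

**Theorem 3.3.** *Let $\Gamma$ be a star-shaped class of tail index functions and $\mathcal A$ a star-shaped class of measurable functions $\mathcal E\to[-L,L]$. For $n\ge3$ and $\beta\le\alpha_0$, let*
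$$R_n(\beta):=\inf_{\widehat Q}\ \sup_{a\in\mathcal A,\ \gamma\in\Gamma}\mathbb E\left\|\log\frac{\widehat Q(\beta|\cdot)}{Q(\beta|\cdot)}\right\|_q .$$
*Then, with $m=n(\log n)^q$,*
$$c\left[\varepsilon_n(\mathcal A)+\varepsilon_m(\Gamma)\log\frac1\beta\right]-B\beta^r\le R_n(\beta)\le C\left[\varepsilon_n(\mathcal A)+\varepsilon_n(\Gamma)\log\frac1\beta+\beta^r\right].$$
*A single estimated power law attains the upper bound for all $\beta\le\alpha_0$.*

Beyond the range of the data, that is for $\beta\le1/n$, the term $\beta^r$ is $o(n^{-1/q})$. It is then negligible for fixed classes which are not both reduced to a point. We do not close the gap between $n$ and $m$ in general. It has no effect when the rates are logarithmic, see Corollary 5.1.

The exponent $r$ is rarely known. For the tail index, this costs nothing as soon as $n\varepsilon_n(\Gamma)^q\ge\log n$.

**Theorem 3.4.** *Let $0<r_-<r_+$, $n\ge3$, and let $\Gamma$ be as in Theorem 3.1. There is an estimator $\widehat\gamma$, not depending on $r$, such that for every $r\in[r_-,r_+]$,*
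$$\sup_{\gamma\in\Gamma,\ |a|\le L}\mathbb E\|\widehat\gamma-\gamma\|_q\le C\left[\varepsilon_n(\Gamma)+\left(\frac{\log n}{n}\right)^{1/q}\right].$$
*Here $(H_T)$, $q$ and $\varepsilon_n(\Gamma)$ refer to $r$, while $C$ depends on $r_\pm$ instead of $r$.*

## 4. HYPERPARAMETER SELECTION

The integrated Weissman estimator of [12] can be written
$$\check Q(\beta|x)=\beta^{-\widehat\gamma(x)}\int\widehat Q(\alpha|x)\,\alpha^{\widehat\gamma(x)}\mu(d\alpha).$$
It is therefore a power law, once $\widehat\gamma$ is truncated to $[\gamma_-,\gamma_+]$ and a default value is used on empty neighborhoods. The same is true of any Weissman-type estimator, however it is fitted.

Varying the bandwidth, the sample fraction, the measure $\mu$ or the semi-metric on a training sample produces candidates $f_1,\dots,f_M$. Conditionally on that sample they are deterministic, and we wish to choose among them using $n$ further observations. Threshold choice is delicate even without covariates, see Belzile and Davison [2].

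**Theorem 4.1.** *Let $1\le p<\infty$.*

*(i) Suppose that $p\ge1+1/r$. Let $\mathcal S$ be any set of $M\ge2$ power laws and $\varepsilon_0=(n^{-1}\log M)^{1/q}$. Use (2.6) with*
$$w(u)=\min\{1,(\varepsilon_0/u)^{q-p}\}\ \text{ if }p\le q,\qquad w(u)=u^{p-q}\ \text{ if }p>q.$$
*Then, for every distribution satisfying $(H_T)$,*
$$\mathbb E\,d_p(\widehat f-f^*)\le C\left[\min_{f\in\mathcal S}d_p(f-f^*)+\left(\frac{\log M}{n}\right)^{1/\max(p,q)}\right].$$
*If $|a|\le L$, the same holds for a set of tail index functions, with $\|\cdot\|_p$ and $\gamma$ in place of $d_p$ and $f^*$.*

*(ii) Suppose that $p<1+1/r$ and that $P_X$ has no atoms. For every $\Lambda>0$, there are power laws $f_1,f_2$ and a number $\eta>0$ with the following property. For every $n$ and every estimator $\widehat f$, some distribution with marginal $P_X$ satisfies $(H_T)$ and*
$$\mathbb E\,d_p(\widehat f-f^*)\ge\Lambda\min_{j=1,2}d_p(f_j-f^*)+\eta .$$

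For power laws, part (i) needs no smoothness, no bound on the scale, no knowledge of $P_X$ and no preliminary threshold estimate. The rule requires $O(nM^2)$ operations. For $p\le q$, the remainder is the covariate-free rate of [14] for $n/\log M$ observations.

Part (ii) is a worst-case statement. Its mechanism is that a small, irregular set of covariate values, on which the better candidate is wrong, can supply enough exceedances to imitate a second-order term. For $p=2$ the boundary is $r=1$, which is the value for the Fréchet distribution.

## 5. EXAMPLES

Let $\mathcal N_p(\varepsilon,\mathcal G)$ be the smallest number of $L^p$ balls of radius $\varepsilon$, centered in $\mathcal G$, which cover $\mathcal G$. In the next result the classes are fixed, entropy conditions refer to $\varepsilon\to0$, and the constants implicit in $\asymp$ may depend on the classes.

**Corollary 5.1.** *Let $\Gamma$ and $\mathcal A$ be as in Theorem 3.3, and let $\nu>0$.*

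*(i) Let $1\le p\le q$. If $\log\mathcal N_p(\varepsilon,\Gamma)\asymp\log\mathcal N_q(\varepsilon,\Gamma)\asymp\varepsilon^{-\nu}$, the minimax $L^p$ risk for $\gamma$ in the model of Theorem 3.1 is of order $n^{-1/(2+\nu+1/r)}$.*

*(ii) If $\log\log\mathcal N_q(\varepsilon,\Gamma)\asymp\varepsilon^{-\nu}$ and $\log\mathcal N_q(\varepsilon,\mathcal A)\le\exp(O(\varepsilon^{-\nu}))$, then $R_n(\beta)\asymp(\log n)^{-1/\nu}\log(1/\beta)$ as $n\to\infty$, uniformly in $\beta\le1/n$.*

*Smooth tail indices.* Let $X$ be uniform on $[0,1]^k$, and let $\Gamma$ be a small Hölder ball of smoothness $s$ around a constant in $(\gamma_-,\gamma_+)$. Then $\nu=k/s$ for all $p$ (see [18, 23]). The rate is $n^{-1/(2+k/s+1/r)}$ for every $p\le q$, in particular for $p=2$.

*Functional linear tail indices.* Let $X=\sum_j j^{-b}\xi_je_j$ with $b>1/2$. Here $(e_j)$ is orthonormal, and the $\xi_j$ are independent, centered and uniformly bounded, with unit variance. On the support of $X$, take $\gamma(x)=\gamma_0+\langle\theta,x\rangle$, where $\gamma_0\in(\gamma_-,\gamma_+)$ and $\sum_jj^{2s}\theta_j^2$ is at most a small constant, $s\ge0$. By Khintchine's inequality all $L^p$ norms, $p<\infty$, are equivalent on linear functionals. The class is therefore an ellipsoid with $\nu=1/(b+s)$, and the rate is $n^{-1/(2+1/(b+s)+1/r)}$.

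*Monotone tail indices.* Let $X$ be uniform on $[0,1]^k$, $k\ge2$, and let $\Gamma$ consist of all coordinatewise nondecreasing tail index functions. Gao and Wellner [10] show that the $L^p$ entropy of this class is of order $\varepsilon^{-(k-1)p}$ when $(k-1)p>k$. Hence the minimax $L^q$ risk is of order $n^{-1/(kq)}$.

*The $L^2$ geometry is not enough.* Consider the segment $\Gamma=\{\gamma_-+u\mathbb I_G:0\le u\le u_0\}$, where $P_X(G)=\pi$. Its local packing number is at most $4$, and it is at least $2$ exactly when $\varepsilon<2u_0\pi^{1/q}$. If $u_0\pi^{1/q}\ge n^{-1/q}$, the $L^q$ risk is thus of order $n^{-1/q}$. Projecting estimators on the segment shows that the $L^2$ risk is of order $n^{-1/q}\pi^{1/2-1/q}$. The choices $(\pi,u_0)=(1,cn^{-1/(2q)})$ and $(\pi,u_0)=(n^{-1/q},c)$ give segments of equal $L^2$ length, whose $L^2$ risks differ by a power of $n$.

## 6. PROOFS OF THE MAIN RESULTS

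Given $x$, we call $t=(z-a(x))/\gamma(x)$ the *depth* of a real number $z$. By Lemma A.2, there are constants $t_1\ge1$ and $B'$ such that
$$|\log S(e^z|x)+t|\le B'e^{-rt}\le1\qquad\text{whenever }t\ge t_1.\tag{6.1}$$
Throughout, $\kappa:=1+e^r$.

### 6.1. The testing inequality

All our upper bounds rest on the following result. Its second case limits the damage caused by covariate values at which the better candidate is wrong.

**Proposition 6.1.** *Assume $(H_T)$ and, for the score (2.5), that $|a|\le L$. Fix $x$. Let $D$ be the discrepancy at $x$ between $f$ and $g$, and $H$ that between $f$ and the target ($f^*$ or $\gamma$). There are constants $K$, $c_0\in(0,1)$ and $\lambda_0\in(0,1/2]$ such that, for $0\le\lambda\le\lambda_0$,*
$$\mathbb E\left[e^{\lambda\varphi_{f,g}(X,Y)}\,\middle|\,X=x\right]\le\begin{cases}1-c\lambda D^q&\text{if }H\le c_0D,\\ 1+C\lambda DH^{q-1}&\text{if }H>c_0D.\end{cases}$$

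**Proof:** We may assume $D>0$. We drop $x$ from the notation and use $e^{\lambda\varphi}\le1+\lambda\varphi+\lambda^2\varphi^2$.

*The score (2.4).* Let $z=(f(s)+g(s))/2$ and $\pi=S(e^z)$. Since $\mathbb E\varphi^2\le D^2(\pi+\alpha)$,
$$\mathbb Ee^{\lambda\varphi}\le1+\lambda D\big[\sigma(\pi-\alpha)+\lambda D(2\alpha+|\pi-\alpha|)\big].\tag{6.2}$$
The function $\ell=g-f$ satisfies $|\ell(\tau)|\ge D$ and $\ell(\tau)=(K+1)\ell(\tau+K)-K\ell(\tau+K+1)$. By the choice of $s$,
$$\sigma(z-f(s))\ge\eta:=D/(4K+2).$$
Fix $K\ge2t_1$ so large that
$$(4K+2)\gamma_-\ge2\quad\text{and}\quad B'e^{-r(K-1)}\le\frac1{4\gamma_+(4K+2)}.$$

Suppose first that $H\le c_0D$, with $c_0\le e^{-r}$. Lemma A.1(i), applied to $f^*-f$ at the point $\tau+r^{-1}\log(1/c_0)$, gives
$$|f^*(s)-f(s)|\le\kappa c_0D\big(K+2+r^{-1}\log(1/c_0)\big).$$
Fix $c_0$ so small that this is at most $\eta/2$. The depth $t$ of $f(s)+\sigma\eta$ then satisfies $\eta/(2\gamma_+)\le\sigma(t-s)\le1$. In particular $t\ge t_1$, and
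$$B'e^{-rt}\le B'De^{-r(K-1)}\le v:=\eta/(4\gamma_+)\le1.$$
By (6.1) and the monotonicity of $S$, we get $\pi\le\alpha e^{-v}$ if $\sigma=1$, and $\pi\ge\alpha e^{v}$ if $\sigma=-1$. In both cases
$$\sigma(\pi-\alpha)=-|\pi-\alpha|\le-\alpha v/2.$$
As $v/D$ is a constant, we can fix $\lambda_0\le1/2$ with $2\lambda_0D\le v/8$. The bracket in (6.2) is then at most $-\alpha v/8$. Since $\alpha\ge e^{-K-1}D^{1/r}$, the first bound follows.

Suppose now that $H>c_0D$, and put $\delta=H/c_0$. Because $D\alpha\le D^{q-1}\le\delta^{q-1}$, it suffices by (6.2) to prove that $|\pi-\alpha|\le C\delta^{q-1}$. Let
$$C_1=4\kappa/\gamma_-+B',\qquad c_1=\min\{e^{-r},1/(2C_1)\}.$$
The claim is trivial if $\delta\ge c_1$. Otherwise write $\delta=e^{-rs'}$. Then $1\le s'\le\min\{\tau,\tau(f^*-f)\}$ and $u:=s-s'\ge K$. Lemma A.1(i), applied at $s'$ to both $g-f$ and $f^*-f$, gives $|z-f^*(s)|\le4\kappa\delta u$. The depth $t$ of $z$ thus satisfies
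$$|t-s|\le4\kappa\delta u/\gamma_-\le u/2,$$
so that $t\ge s'+u/2\ge t_1$. By (6.1), $|\log(\pi/\alpha)|\le C_1\delta u\le u/2$. Since $\alpha=\delta^{1/r}e^{-u}$, we conclude that
$$|\pi-\alpha|\le\alpha\,C_1\delta u\,e^{u/2}=C_1\delta^{q-1}ue^{-u/2}\le C\delta^{q-1}.$$

*The score (2.5).* Take $c_0=1/4$. Let $\pi=S(e^{\theta s})$, and let $t=(\theta s-a)/\gamma$ be the depth of $\theta s$. We have $\mathbb E\varphi^2\le D^2\pi$. If $t\ge t_1$, then (6.1) gives $|\log\pi+t|\le1$ and
$$\mathbb E\varphi=\sigma D\pi e^{-1}\left[\exp\left(\frac{\gamma-\theta}{\gamma}+\xi\right)-1\right],\qquad|\xi|\le2B'e^{-rt}.$$

If $H\le D/4$, then $\gamma_+D/4\le\sigma(\theta-\gamma)\le\gamma_+D$. The product $D\tau$ is bounded, so there is $C_2$, not depending on $K$, such that
$$\tau+K\gamma_-/\gamma_+-C_2\le t\le\tau+K\gamma_+/\gamma_-+C_2.$$
Fix $K$ so large that this implies $t\ge t_1$ and $|\xi|\le D/8$. Then $\mathbb E\varphi\le-D^2\pi/(16e)$ and $\pi\ge cD^{1/r}$. The first bound follows with $\lambda_0=1/(32e)$.

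If $H>D/4$, put $\delta=4H$. When $\delta$ exceeds any fixed constant, the second bound follows from $|\varphi|\le D$. For smaller $\delta$, write $\delta=e^{-rs'}$, so that $0\le s'\le s$ and $|\theta-\gamma|\le\gamma_+\delta$. As $\delta s'$ is bounded,
$$t\ge(\theta s'-a)/\gamma\ge s'-C\ge t_1 .$$
Hence $\pi\le C\delta^{1/r}$ and $|\xi|\le C\delta$, so that $|\mathbb E\varphi|+\mathbb E\varphi^2\le CD\delta^{q-1}$. □

We now integrate over $x$. Let $w\equiv1$, in which case we set $p=q$, or let $w$ be one of the weights of Theorem 4.1(i). Put $\Phi(u)=w(u)u^q$. These weights have three properties:

- $w\le1$ on $[0,1]$;
- $w(ku)\le k^pw(u)$ for $k\ge1$;
- $u\mapsto uw(u)$ is nondecreasing.

The last property is where the condition $p\ge q-1=1+1/r$ is used. If $H>c_0D$, they give $w(D)DH^{q-1}\le C\Phi(H)$ and $\Phi(D)\le C\Phi(H)$. Let $\psi_{f,g}=\lambda_0w(D_{f,g})\varphi_{f,g}$. In both cases of Proposition 6.1, we obtain
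$$\mathbb E[e^{\psi_{f,g}}|X=x]\le1+C\Phi(H)-c\Phi(D).$$
If $H'$ is the discrepancy between $g$ and the target, then $H'\le C\max(D,H)$ by Lemma A.1(ii) or the triangle inequality. Hence $\Phi(H')\le C[\Phi(D)+\Phi(H)]$. Denote by $\mathcal L(f)$ the $P_X$-integral of $\Phi(H)$. It follows that
$$\mathbb Ee^{\psi_{f,g}}\le\exp(C\mathcal L(f)-c\mathcal L(g)).$$
By Lemma A.3, the estimator (2.6) therefore satisfies, for every $f_0\in\mathcal S$,
$$\mathbb E\exp\big(cn\mathcal L(\widehat f)/4\big)\le e^{Cn\mathcal L(f_0)}\sum_{g\in\mathcal S}e^{-cn\mathcal L(g)/2}.\tag{6.3}$$

### 6.2. Proof of Theorems 3.1 and 3.2

We treat both results together. Let $(\mathcal G,d)$ be $(\Gamma,\|\cdot\|_q)$ or $(\mathcal F,d_q)$, write $f^*$ for the target in either case, and put $\varepsilon_n=\varepsilon_n(\mathcal G)$.

*Upper bound.* Use (2.6) with $w\equiv1$ on the net $\mathcal S$ of Lemma A.4(ii). Then $\mathcal L(f)$ is a constant multiple of $d(f-f^*)^q$, and (2.2) gives $\mathcal L(g)\ge c\,d(g-f_0)^q-\mathcal L(f_0)$. Insert this in (6.3), choose $f_0\in\mathcal S$ closest to $f^*$, and apply Lemma A.4(ii). This yields
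$$\mathbb E\exp\big(cn\,d(\widehat f-f^*)^q\big)\le\exp\left(Cn\Big[\varepsilon_n^q+\inf_{f\in\mathcal G}d(f-f^*)^q\Big]\right).\tag{6.4}$$
Jensen's inequality concludes.

*Lower bound.* Let $\varepsilon>0$ satisfy $\log N(\varepsilon,\mathcal G)\ge n\varepsilon^q$. Choose $f_0,\dots,f_N$ as in (3.1), with $2\le N<\infty$ and $\log N\ge n\varepsilon^q$. Replace each $f_i$ by $\bar f+2^{-k}(f_i-\bar f)$, which lies in $\mathcal G$. By Lemma A.1(iii), or by homogeneity in the case of a norm, the discrepancy $D_i$ between $f_i$ and $f_0$ now satisfies
$$\sup_xD_i(x)\le C2^{-k/2},\qquad n\|D_i\|_q^q\le C2^{-kq/2}\log N.$$
Fix $k$ so large that Lemma A.5 applies. By (2.2) and (3.1), $d(f_i-f_j)>A^{-k-1}\varepsilon$ for $1\le i<j\le N$. For any estimator, the events $\{d(\widehat f-f_i)\le A^{-k-2}\varepsilon\}$, $1\le i\le N$, are thus disjoint. Lemma A.5 provides a distribution in the model under which the risk is at least $A^{-k-2}\varepsilon/4$. Take the supremum over $\varepsilon$. □

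### 6.3. Proof of Theorem 3.3

Put $T=\log(1/\beta)$.

*Upper bound.* Split the sample into two parts, each of size at least $n/3$. Lemma A.4(ii) allows any constant in the exponent, so (6.4) holds for each part, with other constants.

On the first part, compute the estimator $\widehat\gamma$ of Theorem 3.1. Let $h=(0,\widehat\gamma-\gamma)$. By Lemma A.1(iv),
$$d_q(h)\le\beta^r+T\|\widehat\gamma-\gamma\|_q .$$
On the second part, apply (2.6) with the score (2.4) to $\mathcal S\times\{\widehat\gamma\}$, where $\mathcal S$ is the net of $\mathcal A$ given by Lemma A.4(ii). Call the result $\widehat f=(\widehat a,\widehat\gamma)$.

By Lemma A.1(iv), $d_q((b,0))$ and $\|b\|_q$ are within constant factors of each other when $|b|\le2L$. The argument leading to (6.4) therefore applies conditionally on $\widehat\gamma$, and gives
$$\mathbb E[d_q(\widehat f-f^*)\,|\,\widehat\gamma]\le C[\varepsilon_n(\mathcal A)+d_q(h)].$$
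Since $(\widehat a-a,0)=(\widehat f-f^*)-h$, we obtain from (2.2) that
$$\mathbb E\|\widehat a-a\|_q\le C[\varepsilon_n(\mathcal A)+T\varepsilon_n(\Gamma)+\beta^r].$$
It remains to note that $\widehat f$ does not depend on $\beta$, and that
$$|\log Q_{\widehat f}(\beta|\cdot)-\log Q(\beta|\cdot)|\le|\widehat a-a|+T|\widehat\gamma-\gamma|+B\beta^r.$$

*Lower bound.* By $(H_T)$, $R_n(\beta)+B\beta^r$ is at least the minimax $L^q$ risk for $f^*(T|\cdot)$. We bound the latter in two ways.

First fix $\gamma\in\Gamma$. Take $a_0,\dots,a_N\in\mathcal A$ as in (3.1), with $\log N\ge n\varepsilon^q$, and set $f_i=(a_i,\gamma)$. The discrepancy between $f_i$ and $f_0$ is at most $|a_i-a_0|$. After contraction by a small constant factor $\lambda$ towards the center of $\mathcal A$, Lemma A.5 applies. The functions $f_i(T|\cdot)$ are $\lambda\varepsilon/2$-separated in $L^q$, so the risk is at least $c\varepsilon$. Hence it is at least $c\varepsilon_n(\mathcal A)$.

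Next fix $a\in\mathcal A$. Take $\gamma_0,\dots,\gamma_N\in\Gamma$ as in (3.1), with $\log N\ge m\varepsilon^q$, and set $f_i=(a,\gamma_i)$. Lemma A.1(iv), with $(\log n)/(rq)$ in place of $T$, gives
$$n\,d_q(f_i-f_0)^q\le C(1+m\varepsilon^q)\le C\log N.$$
By Lemma A.1(iii), Lemma A.5 applies after contraction by a small constant factor $\lambda$. The functions $f_i(T|\cdot)$ are $\lambda T\varepsilon/2$-separated, so the risk is at least $cT\varepsilon_m(\Gamma)$. Averaging the two bounds completes the proof. □

### 6.4. Proof of Theorem 3.4

We use a version of the method of Lepskii [17]. All the constants in the upper bound of Section 6.2 can be chosen uniformly in $r\in[r_-,r_+]$. Divide the range of $q$ into $J\le C\log n$ consecutive intervals $I_j=[q_{j-1},q_j]$ of length at most $1/\log n$. For $q\in I_j$ and $|v|\le\gamma_+$,
$$|v|^{q_j}\le C|v|^q\quad\text{and}\quad|v|^q\le e|v|^{q_j}+1/n.\tag{6.5}$$
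Let $u_j=n^{-1}\log n+\inf_{q\in I_j}\varepsilon_n(\Gamma)^q$, where the critical radius is computed with the exponent $q$. Choose an exponent $q\in I_j$ with $\varepsilon_n(\Gamma)^q\le u_j$, and let $\mathcal S_j$ be the corresponding net of Lemma A.4(ii).

By (6.5), each $\gamma\in\Gamma$ admits $f_0\in\mathcal S_j$ with $\|f_0-\gamma\|_{q_j}^{q_j}\le Cu_j$, and
$$\sum_{g\in\mathcal S_j}\exp\big(-cn\|g-f_0\|_{q_j}^{q_j}\big)\le e^{Cnu_j}.$$
Let $\widehat\gamma_j$ be the estimator (2.6) over $\mathcal S_j$, with the scores built for $r_j=1/(q_j-2)$. Put
$$\mathcal B_j=\{g\in\Gamma:\|g-\widehat\gamma_j\|_{q_j}^{q_j}\le C_3u_j\}.$$
Let $\widehat k$ be the smallest index such that $\bigcap_{j\ge\widehat k}\mathcal B_j$ is nonempty, and choose $\widehat\gamma$ in this intersection. The $\widehat\gamma_j$ take finitely many values, so this choice can be made measurably.

Suppose that the true $q$ lies in $I_k$. For $j\ge k$ we have $r_j\le r$, so $(H_T)$ holds with $r_j$. For $C_3$ large, the argument leading to (6.4) and Markov's inequality give $\mathbb P(\gamma\notin\mathcal B_j)\le1/n$.

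With probability at least $1-J/n$, we thus have $\widehat k\le k$, and both $\gamma$ and $\widehat\gamma$ lie in $\mathcal B_k$. On this event, (6.5) yields $\|\widehat\gamma-\gamma\|_q^q\le Cu_k$. The complementary event contributes at most $\gamma_+J/n$ to the risk. □

### 6.5. Proof of Theorem 4.1

(i) We may assume $\varepsilon_0\le1$, since the loss is bounded. Bounding the sum in (6.3) by $M$ and using Jensen's inequality,
$$\mathbb E\mathcal L(\widehat f)\le C\Big[\min_{f\in\mathcal S}\mathcal L(f)+\varepsilon_0^q\Big].$$
If $p>q$, then $\Phi(u)=u^p$ and the result follows. If $p\le q$, it follows from
$$\varepsilon_0^{q-p}u^p-\varepsilon_0^q\le\Phi(u)\le\varepsilon_0^{q-p}u^p.$$

(ii) We give one distribution two explanations, as in lower bounds for contamination models (see Chen *et al.* [5]). Fix a constant $\gamma\in[\gamma_-,\gamma_+]$. For large $s$, let $\delta=Be^{-rs}/\gamma$ and $\pi=\delta e^{-s}$. With $E$ standard exponential, let $P_1$ and $P_2$ be the laws of $e^{\gamma E}$ and $e^{\gamma(s+E)}$. They are exact power laws, with parameters $f_1:=(0,\gamma)$ and $(\gamma s,\gamma)$.

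Under the mixture $P=(1-\pi)P_1+\pi P_2$, for $z\ge0$,
$$\mathbb P(\log Y>\gamma z)=e^{-z}\big(1-\pi+\delta\min\{e^{z-s},1\}\big).$$
The last factor increases from $1$ to $e^b:=1-\pi+\delta$, and equals $e^b$ for $z\ge s$. The log-quantile of order $e^{-t}$ therefore lies in $[\gamma t,\gamma(t+b)]$, and equals $\gamma(t+b)$ for $t\ge s$. Since $\gamma b\le Be^{-rs}$, the law $P$ satisfies $(H_T)$ with $f_2:=(\gamma b,\gamma)$. For large $s$,
$$\zeta:=d_p(f_1-f_2)=\gamma b\ge\gamma\delta/2.$$

Let $\mathbb P_0$ be the law of the sample when $Y$ has law $P$ and is independent of $X$. If $\mathbb P_0(d_p(\widehat f-f_2)\ge\zeta/A)\ge1/2$, the claim holds for any $\eta\le\zeta/(2A)$. Otherwise, by (2.2),
$$\mathbb P_0(d_p(\widehat f-f_1)\ge\zeta/A)>1/2.$$

In this second case, partition $\mathcal E$ into $6n^2$ cells of equal probability. Let $G$ be a random union of cells, each included independently with probability $\pi$. Give $Y$ the conditional law $P_2$ on $G$ and $P_1$ elsewhere. Then $(H_T)$ holds, and $d_p(f_1-f^*)\le P_X(G)^{1/p}$, whose average over $G$ is at most $\pi^{1/p}$.

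Once $G$ is averaged out, the responses are independent with law $P$ whenever the $X_i$ fall in distinct cells. The averaged law of the sample is thus within $1/6$ of $\mathbb P_0$ in total variation. Now
$$d_p(\widehat f-f^*)\ge A^{-1}d_p(\widehat f-f_1)-d_p(f_1-f^*).$$
Hence the average over $G$ of $\mathbb E\,d_p(\widehat f-f^*)-\Lambda d_p(f_1-f^*)$ is at least
$$\frac{\zeta}{3A^2}-(\Lambda+1)\pi^{1/p}.$$
As $s\to\infty$, $\pi^{1/p}=C\delta^{(1+1/r)/p}=o(\delta)$. For $s$ large, depending on $\Lambda$ but not on $n$ or $\widehat f$, the average is therefore at least $\eta:=\zeta/(6A^2)$. Some realization of $G$ gives the claim. □

### 6.6. Proof of Corollary 5.1

The upper bounds follow from Theorems 3.1 and 3.3, since $N(\varepsilon,\mathcal G)\le\mathcal N_q(\varepsilon/4,\mathcal G)$ and $\|\cdot\|_p\le\|\cdot\|_q$.

For the lower bound in (i), let $\varepsilon=n^{-1/(q+\nu)}$. The class contains at least $\exp(c\varepsilon^{-\nu})$ points which are $\varepsilon$-separated in $L^p$. For a large constant $\Lambda$, it is covered by $\exp(c\varepsilon^{-\nu}/2)$ balls of $L^q$ radius $\Lambda\varepsilon$. One of these balls thus contains $N$ of the points, with $\log N\ge cn\varepsilon^q/2$. Contract by a constant factor and apply Lemma A.5, as in Section 6.2.

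For the lower bound in (ii), Lemma A.4(i) gives $\log\mathcal N_q(\varepsilon,\Gamma)\le C\log(1/\varepsilon)\log N(\varepsilon,\Gamma)$ for small $\varepsilon$. Hence $\varepsilon_m(\Gamma)\ge c(\log m)^{-1/\nu}\ge c'(\log n)^{-1/\nu}$ for large $n$. Theorem 3.3 concludes. □

## APPENDIX

We first collect the properties of $D$. The slope of an affine function $\ell$ is denoted by $\ell'$.

**Lemma A.1.**

*(i) If $s$ is finite and $1\le s\le\tau(\ell)$, then $|\ell'|\le\kappa e^{-rs}$ and $|\ell(t)|\le\kappa e^{-rs}(1+|t-s|)$ for all $t$.*

*(ii) $D(\ell_1+\ell_2)\le C\max\{D(\ell_1),D(\ell_2)\}$, where $C$ depends only on $r$.*

*(iii) If $\ell\neq0$, $|\ell(0)|\le2L$ and $|\ell'|\le\gamma_+$, then for all $t$ and all $\lambda\in(0,1]$,*
$$|\ell'|\le CD(\ell),\qquad|\ell(t)|\le CD(\ell)(1+|t-\tau(\ell)|),\qquad D(\lambda\ell)\le C\sqrt\lambda\,D(\ell).$$

*(iv) If $\ell'=0$, then $D(\ell)=\min\{|\ell(0)|,1\}$. If $\ell(0)=0$, then $D(\ell)\le e^{-rT}+T|\ell'|$ for all $T\ge0$.*

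**Proof:** For $\ell\ne0$, the number $\tau(\ell)$ is finite and $|\ell(\tau(\ell))|\ge D(\ell)$.

(i) By continuity, $|\ell(s)|\le e^{-rs}$ and $|\ell(s-1)|\le e^re^{-rs}$. Both bounds follow.

(ii) Write the maximum as $\delta=e^{-rs}$, and let $D=D(\ell_1+\ell_2)$. We may assume $1\le s<\infty$ and $D>\delta$. Apply (i) to $\ell_1$ and $\ell_2$, and evaluate at $\tau(\ell_1+\ell_2)$. This gives
$$D\le2\kappa\delta\big(1+r^{-1}\log(D/\delta)\big),$$
which bounds $D/\delta$.

(iii) The first two bounds follow from (i) if $\tau(\ell)\ge1$, and from $D(\ell)>e^{-r}$ otherwise. Let $D=D(\ell)$ and $D_\lambda=D(\lambda\ell)\le D$. Evaluating the second bound at $\tau(\lambda\ell)$ gives
$$D_\lambda\le C\lambda D\big(1+r^{-1}\log(D/D_\lambda)\big)\le C\lambda D^2/D_\lambda.$$

(iv) The first statement is immediate. For the second, either $\tau(\ell)\ge T$, or $D(\ell)\le|\ell'|\tau(\ell)\le|\ell'|T$. □

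Inequality (2.2) follows from (ii), and the first bound in (2.3) from (iii). For the second bound, let $\ell=f-f^*$ and $T=\log(1/\beta)\ge1$. If $\tau(\ell)>T$, then $|\ell(T)|\le\beta^r$. Otherwise $|\ell(T)|\le CTD(\ell)$ by (iii). It remains to use $(H_T)$.

The next lemma transfers $(H_T)$ to the survival function.

**Lemma A.2.** *Under $(H_T)$, inequality (6.1) holds with $B'=2Be^r/\gamma_-$ and any $t_1\ge1+\log(1/\alpha_0)$ such that $B'e^{-rt_1}\le1$.*

**Proof:** Let $z$ have depth $t\ge t_1$, and let $v=B'e^{-rt}\le1$. Since $\gamma_-v>Be^{-r(t-v)}$, condition $(H_T)$ gives
$$\log Q(e^{-(t-v)}|x)<z<\log Q(e^{-(t+v)}|x).$$
Now use that $S(y|x)\le\alpha$ if and only if $Q(\alpha|x)\le y$. □

The passage from scores to an estimator follows the idea of [1].

**Lemma A.3.** *Let $\mathcal S$ be finite and $\mathcal L\ge0$. Suppose that $\psi_{f,g}=-\psi_{g,f}$ and $\mathbb Ee^{\psi_{f,g}(X,Y)}\le\exp(C\mathcal L(f)-c\mathcal L(g))$ for all $f,g\in\mathcal S$. Put $W(f,g)=\sum_i\psi_{f,g}(X_i,Y_i)$. Then any minimizer $\widehat f$ of $\max_gW(\cdot,g)$ satisfies (6.3).*

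**Proof:** Let $V=\max_g[W(f_0,g)+cn\mathcal L(g)/2]$. By independence, $\mathbb Ee^V$ is at most the right-hand side of (6.3). By antisymmetry and the definition of $\widehat f$,
$$cn\mathcal L(\widehat f)/2\le V+W(\widehat f,f_0)\le V+\max_gW(f_0,g)\le2V.\qquad\square$$

Star-shapedness allows the packing number at one scale to control all larger scales.

**Lemma A.4.** *Let $\mathcal G$ be one of the star-shaped classes $\Gamma$, $\mathcal A$, $\mathcal F$ of Section 3, and let $\varepsilon_n=\varepsilon_n(\mathcal G)$.*

*(i) For $f_0\in\mathcal G$, $\varepsilon>0$ and any integer $k\ge0$, the set $\{f\in\mathcal G:d(2^{-k}(f-f_0))\le\varepsilon\}$ is covered by $N(\varepsilon,\mathcal G)^k$ balls of radius $\varepsilon$ centered in $\mathcal G$.*

*(ii) There is a finite $\mathcal S\subset\mathcal G$ such that every element of $\mathcal G$ is within $2A\varepsilon_n$ of $\mathcal S$ and, for all $b>0$ and $f_0\in\mathcal S$,*
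$$\sum_{g\in\mathcal S}\exp\big(-bn\,d(g-f_0)^q\big)\le\exp(C_bn\varepsilon_n^q),$$
*where $C_b$ depends only on $b$ and the constants of the model.*

**Proof:** (i) Let $U=\{f:d(f)\le\varepsilon\}$ and $N=N(\varepsilon,\mathcal G)$, which we may assume finite. Consider a subset of $\mathcal G\cap(f_0+2^kU)$ whose pairwise differences lie outside $2^{k-1}U$. The map $f\mapsto\bar f+2^{-k}(f-\bar f)$ sends it, together with $f_0$, to a configuration satisfying (3.1). It therefore has at most $N$ points. A maximal such subset yields a cover by at most $N$ translates of $2^{k-1}U$ centered in $\mathcal G$. Iterate.

(ii) The diameter of $\mathcal G$ is finite, and so is $\varepsilon_n$. By Lemma A.1(iii) or homogeneity, $d(f-f_0)\le2^j\varepsilon$ implies $d(2^{-k}(f-f_0))\le\varepsilon$ for $k=2j+k_0$, where $k_0$ is a constant. By (i), a ball of $\mathcal G$ of radius $2^j\varepsilon$ is thus covered by $N^{2j+k_0}$ balls of radius $\varepsilon$.

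If $\varepsilon_n=0$, then $N=1$ for all small $\varepsilon$. The class then has diameter $0$, and any single point will do.

Otherwise take $\varepsilon=2\varepsilon_n$, so that $\log N<n\varepsilon^q$. Let $\mathcal S$ be a maximal subset of $\mathcal G$ with pairwise distances exceeding $A\varepsilon$. A ball of radius $\varepsilon$ contains at most one of its points, so $\mathcal S$ is finite. If $N=1$, it is a single point. If $N\ge2$, then $n\varepsilon^q\ge\log2$, and the sum is at most
$$e^{k_0n\varepsilon^q}+\sum_{j\ge1}\exp\left(n\varepsilon^q\big[2j+k_0-b2^{(j-1)q}\big]\right)\le e^{C_bn\varepsilon^q}.\qquad\square$$

We end with the least favorable distributions.

**Lemma A.5.** *There is a constant $c_2>0$ with the following property. Let $N\ge2$, and let $f_0,\dots,f_N$ be power laws (respectively, tail index functions). Suppose that the discrepancy $D_i$ between $f_i$ and $f_0$ satisfies*
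$$\sup_xD_i(x)\le c_2\quad\text{and}\quad n\|D_i\|_q^q\le c_2\log N\qquad(1\le i\le N).$$
*Then there are distributions $P_1,\dots,P_N$ with marginal $P_X$ such that $P_i$ satisfies $(H_T)$ with $f^*=f_i$ (respectively, with $\gamma=f_i$ and $|a|\le L$), and such that $\min_iP_i^{\otimes n}(G_i)\le3/4$ for all disjoint events $G_1,\dots,G_N$.*

**Proof:** Write $(a_0,\gamma_0)$ for $f_0$ in the first case and for $(0,f_0)$ in the second. With $E$ standard exponential, define $P_i$, given $X=x$, by
$$\log Y=a_0+\gamma_0E+R(E).$$
We take $R=0$ if $D:=D_i(x)=0$; in particular this defines $P_0$. Otherwise let $\tau=r^{-1}\log(1/D)$ and $s=\tau-K'$, where $K'\ge1$ is a large constant. We take $c_2\le e^{-rK'}$, so that $s\ge0$.

For power laws, let $\ell=f_i-f_0$ and
$$R(t)=\ell(t)\min\{1,(t-s)_+\}.$$
Then $f_0+R=f_i$ on $[s+1,\infty)$. For $t\le s+1$, put $u=\tau-t\ge K'-1$. Lemma A.1(i) gives
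$$|f_0(t)+R(t)-f_i(t)|\le|\ell(t)|\le\kappa(1+u)e^{-ru}e^{-rt}\le Be^{-rt}$$
if $K'$ is large. It also gives $|R'|\le\kappa(K'+2)D$.

For tail index functions, let
$$R(t)=(f_i-f_0)(t-s)_+,\qquad a=-(f_i-f_0)s.$$
Then $|a|\le\gamma_+D\tau\le L$ if $c_2$ is small, and $|R'|\le\gamma_+D$. The function $\gamma_0t+R(t)$ equals $a+f_it$ for $t\ge s$. For $t<s$ they differ by
$$\gamma_+D(s-t)\le\gamma_+r^{-1}e^{-rK'}e^{-rt}\le Be^{-rt}$$
if $K'$ is large.

In both cases, $R$ vanishes on $[0,s]$ and $|R'|\le CD\le\gamma_-/2$ for small $c_2$. The map $t\mapsto a_0+\gamma_0t+R(t)$ is therefore increasing. It is the log-quantile of order $e^{-t}$, so $(H_T)$ holds as claimed.

By a change of variables, the conditional Kullback–Leibler divergence of $P_i$ from $P_0$ is
$$\mathbb E\left[\frac{R(E)}{\gamma_0}-\log\left(1+\frac{R'(E)}{\gamma_0}\right)\right].$$
Integration by parts gives $\mathbb ER(E)=\mathbb ER'(E)$, and $v-\log(1+v)\le v^2$ for $v\ge-1/2$. The divergence is thus at most $CD^2e^{-s}\le CD^q$. Consequently, for small $c_2$,
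$$\mathrm{KL}(P_i^{\otimes n}\|P_0^{\otimes n})\le(\log N)/8.$$

We conclude with a form of Fano's inequality (see [13]). Let $I$ be uniform on $\{1,\dots,N\}$. When the sample is drawn from $P_0^{\otimes n}$ independently of $I$, it lies in $G_I$ with probability at most $1/N$. The variational formula for the divergence, applied to $\log N$ times the indicator of this event, gives
$$\frac{\log N}{N}\sum_{i=1}^NP_i^{\otimes n}(G_i)\le\frac{\log N}{8}+\log\left(2-\frac1N\right)\le\frac34\log N.\qquad\square$$
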